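# Sharp bounds for tail index estimation from finitely many extreme $L^p$-quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index $\gamma$ of a heavy-tailed distribution can be estimated from one empirical $L^p$-quantile of level $1-k/n$ and the number of observations above it. This estimator is known to be $\sqrt k$-asymptotically normal when $\gamma<1/[2(p-1)]$. We determine what an arbitrary function of this count and of $m$ empirical $L^p$-quantiles can achieve. The data are i.i.d., $p>1$, $\gamma<1/(p-1)$, the levels are $1-\tau_jk/n$ with fixed $\tau_j$, and $k$ is small enough for bias to be negligible. Already in the Pareto model, the local minimax error is at least of order $k^{-\min\{1/2,\,1-\gamma(p-m)\}}$, with an extra factor $\sqrt{\log k}$ when the two exponents coincide. An explicit estimator attains this order under the usual second-order condition, for all choices of the $\tau_j$ if $m\le p$ and almost all otherwise. In the $\sqrt k$ regime it also has the smallest possible asymptotic variance. With the best levels for a given $\gamma$, the loss of efficiency relative to a Hill estimator using as many exceedances is equivalent to $C_p(\gamma)m^{-2p}$ as $m\to\infty$. We identify $C_p(\gamma)$ for every real $p>1$.

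**Keywords.** Efficiency, expectiles, fractional splines, heavy tails, $L^p$-quantiles, tail index.

## 1 Introduction

Extrapolation in a heavy-tailed model is governed by the tail index $\gamma>0$. Its classical estimators, starting with that of Hill (1975), are built on high order statistics. A more recent line of work uses expectiles or, more generally, $L^p$-quantiles, which minimize an asymmetric power loss and so respond to the size of extreme observations as well as to their number (Daouia et al., 2019, 2021).

In this vein, Girard et al. (2020) estimate $\gamma$ by counting the observations above an empirical $L^p$-quantile of level $1-k/n$. They prove $\sqrt k$-asymptotic normality when $\gamma<1/[2(p-1)]$. For $p=2$ this is the finite variance condition $\gamma<1/2$, which is also required for the expectHill estimator (Daouia et al., 2021) and in later work on bias reduction and dependent data (Girard et al., 2022; Davison et al., 2023). Without it, empirical expectiles of fixed level have stable limits (Holzmann and Klar, 2016).

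These results concern particular estimators. Lower bounds for tail index estimation, such as those of Hall and Welsh (1984) and Drees (2001), concern the whole sample and involve no moment condition. Neither kind of result says whether the restriction on $\gamma$ is a defect of one formula or of the $L^p$-quantiles themselves, nor how efficient a method based on a few of them can be.

We answer both questions by considering every measurable function of $m$ empirical $L^p$-quantiles and of the number of observations above the lowest one. The rate $\sqrt k$ is attainable, with suitable levels, if and only if
$$2\gamma(p-m)<1,$$
and we find the exact rate otherwise. The condition of Girard et al. (2020) is therefore necessary when $m=1$, and each further level lowers $p$ by one unit in it. We then compute the smallest asymptotic variance. With optimal levels, it approaches that of the Hill estimator at the exact speed $m^{-2p}$, against $m^{-2}$ for ordinary quantiles.

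Throughout, $\gamma<1/(p-1)$, the levels are deterministic with fixed ratios, and bias is negligible. The bounds describe what these summary statistics retain. They do not constrain estimators that use the rest of the sample.

Section 2 sets up the problem, Section 3 states the results, and Section 4 works out the case of two expectiles. The Appendix contains all proofs.

## 2 Setting, notation and assumptions

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with continuous survival function $\bar F$. Fix $p>1$ and $0<\gamma<1/(p-1)$, and write $r=p-1$, $a=1/\gamma$ and $x_+^s=x^s\mathbb 1_{\{x>0\}}$. Let $k\to\infty$ with $k/n\to0$.

A *design* is a fixed vector $\tau$ with $1=\tau_1>\dots>\tau_m>0$. The empirical $L^p$-quantile $\hat q_j$ of level $1-\tau_jk/n$ is the unique zero of the decreasing function
$$H_j(q)=\sum_{i=1}^n\left\{(Y_i-q)_+^r-\omega_j(q-Y_i)_+^r\right\},\qquad \omega_j=\frac{\tau_jk}{n-\tau_jk}.$$
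Let $N(q)=\#\{i:Y_i>q\}$, $N=N(\hat q_1)$ and $\hat u_j=\hat q_j/\hat q_1$. An *estimator based on $\tau$* is any measurable function $T_n$ of $(\hat q_1,\dots,\hat q_m,N)$.

Denote by $P_\gamma$ the Pareto law with survival function $x^{-a}$ on $(1,\infty)$, and by $P_\gamma f$ the corresponding expectation. For $v\ge1$,
$$P_\gamma(x-v)_+^r=\frac{v^{r-a}}{g_p(\gamma)},\qquad g_p(\gamma)=\frac{\Gamma(a)}{\Gamma(p)\Gamma(a-r)}.\tag{2.1}$$
The function $g_p$ maps $(0,1/r)$ onto $(0,\infty)$ and has a negative derivative (Girard et al., 2020, Lemma 2). The estimator of that paper is $\hat\gamma_n=g_p^{-1}(N/k)$. We put $g=g_p(\gamma)$ and $\ell=\lfloor gk\rfloor$, which is the asymptotic number of exceedances.

We use two conditions. The first is the standard second-order condition.

**$\mathcal C_2(\gamma,\rho,A)$** For some $\rho\le0$, some function $A\to0$ of constant sign, and all $x>0$,
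$$\lim_{y\to\infty}\frac{\bar F(xy)/\bar F(y)-x^{-a}}{A(1/\bar F(y))}=x^{-a}\,\frac{x^{\rho/\gamma}-1}{\gamma\rho},$$
where the case $\rho=0$ is understood by continuity.

The second makes the bias due to the centre and left tail negligible.

**$\mathcal B$** With $q_n$ the ordinary quantile of level $1-k/n$,
$$\sqrt k\;\mathbb E\left[\min(|Y|/q_n,1)+(|Y|/q_n)^r\mathbb 1_{\{Y<-q_n\}}\right]\to0.$$

Condition $\mathcal B$ implies $k/n=o(k^{-1/2})$. It holds if $\mathbb E|Y|^{\max(1,r)}<\infty$ and $\sqrt k/q_n\to0$, as in the unbiased case of Corollary 1 of Girard et al. (2020). Every Pareto law satisfies it when $k$ is at most a small enough power of $n$.

For $u=(u_1,\dots,u_m)$ with $1=u_1<\dots<u_m$, let $\mathcal S(u)$ be the span on $(1,\infty)$ of the constants and the functions $(x-u_j)_+^r$. A convenient basis consists of $1$ and the signed divided differences
$$K_i(x;u)=\sum_{j\le i}\frac{(x-u_j)_+^r}{\prod_{l\le i,\,l\ne j}(u_l-u_j)},\qquad 1\le i\le m.$$
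In vector form, $K(x;u)=\mathbf M(u)\big((x-u_j)_+^r\big)_j$, with $\mathbf M(u)$ triangular and invertible. For $x>u_m$ the binomial series gives
$$K_i(x;u)=\beta_ix^{p-i}+\sum_{l>i}\beta_{il}(u)x^{p-l},\qquad\beta_i=\binom r{i-1},\tag{2.2}$$
where the $\beta_{il}$ are polynomials.

Call an integer $i\ge1$ *heavy*, *critical* or *light* according as $2\gamma(p-i)$ is larger than, equal to or smaller than 1. In these three cases, respectively, put
$$b_i(s)=s^{\gamma(p-i)},\qquad b_i(s)=\sqrt{s\log s},\qquad b_i(s)=\sqrt s .$$
Let $d=d(\gamma)$ be the number of indices $i\le m$ that are not light. For these, $\beta_i>0$. Hence $\mathcal S(u)\cap L^2(P_\gamma)$ is spanned by $1,K_{d+1},\dots,K_m$.

With $u^0=(\tau_j^{-\gamma})_j$, our results are expressed through
$$\delta_n=\frac{b_m(k)}k,\qquad \Delta^2=\Delta^2(\gamma,\tau)=\min_{f\in\mathcal S(u^0)}P_\gamma\left[(a\log x-f)^2\right]\in(0,1].$$

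## 3 Main results

### 3.1 Lower bounds

Write $\mathbb P_{\gamma',\sigma}$ when $Y/\sigma$ has law $P_{\gamma'}$. Convergence in distribution of the $\hat q_j$ would not suffice for a lower bound, since an arbitrary estimator could exploit their finer structure. We first establish convergence in total variation.

Let $U$ be uniform on $[0,1)$ and independent of the data, and set $S_n=((N+U)/k,\hat u_2,\dots,\hat u_m)$. With $K_i=K_i(\cdot\,;u^0)$ and covariances taken under $P_\gamma$, put
$$\Sigma=\big(\operatorname{Cov}(K_i,K_j)\big)_{i,j>d},\qquad \eta_i=\partial_tP_tK_i\big|_{t=\gamma}=\gamma^{-2}\operatorname{Cov}(\log x,K_i).$$
Let $\eta_i^*=\eta_i$ if $i>d$ or $i=m$, and $\eta_i^*=0$ otherwise.

**Proposition 1.** *Suppose that $P_\gamma$ satisfies $\mathcal B$. There are an open set $\mathcal O$, one-to-one maps $\Psi_n:\mathcal O\to\mathbb R^m$ and an absolutely continuous random vector $Z$ with the following property. For every $h\in\mathbb R$, under the Pareto law with index $\gamma+hb_m(\ell)/\ell$, we have $\mathbb P(S_n\in\mathcal O)\to1$ and*
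$$\Psi_n(S_n)\to Z+h\eta^*\quad\text{in total variation.}$$
*The last $m-d$ coordinates of $Z$ have law $\mathcal N(0,\Sigma)$ and are independent of the first $d$.*

**Theorem 1.** *Suppose that $P_\gamma$ satisfies $\mathcal B$, and let $(T_n)$ be any sequence of estimators based on $\tau$.*

*i) For some $c>0$ not depending on $(T_n)$,*
$$\liminf_{n\to\infty}\ \sup_{|\gamma'-\gamma|\le\delta_n,\ \sigma>0}\mathbb P_{\gamma',\sigma}\left(|T_n-\gamma'|>c\,\delta_n\right)\ge\frac13 .$$

*ii) If $2\gamma(p-m)<1$, then for all $t>0$, with $G$ standard Gaussian,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{|\gamma'-\gamma|\le R\delta_n,\ \sigma>0}\mathbb P_{\gamma',\sigma}\left(\sqrt\ell\,|T_n-\gamma'|>t\right)\ge\mathbb P\left(\gamma|G|>t\sqrt{1-\Delta^2}\right).$$

The rate can be read from (2.2). The largest observations perturb the $L^p$-quantiles through the sums of their powers $p-1,p-2,\dots$. With $m$ levels, the first $m-1$ of these sums can be eliminated. Theorem 1 shows that no procedure can eliminate the effect of the next one.

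### 3.2 An estimator attaining the bounds

The equations $H_j(\hat q_j)=0$ reveal, up to a negligible error, the average of any $f\in\mathcal S(\hat u)$ over the $N$ relative excesses $Y_i/\hat q_1$. For $f=c_0+\sum_jc_j(x-\hat u_j)_+^r$, this average is close to
$$L_nf=c_0+\frac kN\sum_{j=1}^mc_j\tau_j\hat u_j^r .$$

Let $\hat d=d(\hat\gamma_n+1/\log k)$. If $\hat d=m$, take $f_n=K_m(\cdot\,;\hat u)$. Otherwise, let $f_n$ be the $L^2(P_{\hat\gamma_n})$-projection of $\log x$ on the span of $1$ and the $K_i(\cdot\,;\hat u)$ with $i>\hat d$. Define $\tilde\gamma_n$ as the solution $t\in(0,1/r)$ of
$$P_tf_n=L_nf_n\tag{3.1}$$
closest to $\hat\gamma_n$, taking the smaller one in case of a tie. If there is no such solution, or if $\hat q_1\le0$, set $\tilde\gamma_n=\hat\gamma_n$. The left-hand side of (3.1) is explicit by (2.1), and no knowledge of $\gamma$ is needed.

**Theorem 2.** *Assume $\mathcal C_2(\gamma,\rho,A)$, $\mathcal B$ and $\sqrt kA(n/k)\to0$.*

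*i) If $2\gamma(p-m)\ge1$, then $\tilde\gamma_n-\gamma=O_{\mathbb P}(\delta_n)$.*

*ii) If $2\gamma(p-m)<1$, then $\Delta<1$ for every design when $m\le p$, and for Lebesgue-almost every design when $m>p$. Whenever $\Delta<1$,*
$$\sqrt\ell\,(\tilde\gamma_n-\gamma)\xrightarrow{d}\mathcal N\left(0,\frac{\gamma^2}{1-\Delta^2}\right).$$

*If $P_\gamma$ satisfies $\mathcal B$, the same conclusions hold for $\tilde\gamma_n-\gamma_n$ under $\mathbb P_{\gamma_n,\sigma_n}$, for any $\gamma_n=\gamma+O(\delta_n)$ and $\sigma_n>0$.*

The last assertion shows that Theorem 1 is matched uniformly on the neighbourhoods it involves. For $m=1$ we have $\tilde\gamma_n=\hat\gamma_n$, which gives the following.

**Corollary 1.** *Suppose that $P_\gamma$ satisfies $\mathcal B$. Among functions of $(\hat q_1,N)$, and in the sense of Theorem 1, $\hat\gamma_n$ has the optimal rate for every $\gamma<1/(p-1)$. This rate is $\sqrt k$ if and only if $\gamma<1/[2(p-1)]$, and $\hat\gamma_n$ then also has the optimal variance.*

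In particular, the variance $v_p(\gamma)$ of Girard et al. (2020) equals $\gamma^2/[g_p(\gamma)(1-\Delta^2)]$. They observe that it is below the Hill variance $\gamma^2$ for small $\gamma$. The reason is that their estimator uses about $gk$ exceedances rather than $k$. At an equal number of exceedances, its relative efficiency is $1-\Delta^2<1$.

### 3.3 Choice of the levels

Let $\Delta_m^2(\gamma)$ be the infimum of the efficiency loss $\Delta^2(\gamma,\tau)$ over all designs with $m$ levels.

Let $I^p$ denote convolution with $y_+^{p-1}/\Gamma(p)$, acting on distributions supported in $[0,\infty)$. Its inverse $D^p$ is the Riemann–Liouville derivative. For $c\in\mathbb R$, put $\psi_c(y)=(a\log(1+y)+c)\mathbb 1_{\{y>0\}}$, and let $w_c$ be the restriction of $D^p\psi_c$ to $(0,\infty)$. Finally, set
$$\varpi(y)=a(1+y)^{-a-1},\qquad \mathcal J(w)=\left(\int_0^\infty(w^2\varpi)^{1/(2p+1)}\right)^{2p+1},\qquad\kappa_p=\frac{2\zeta(2p)}{(2\pi)^{2p}},$$
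where $\zeta$ is Riemann's zeta function.

**Theorem 3.** *For every real $p>1$ and every $\gamma\in(0,1/(p-1))$,*
$$\lim_{m\to\infty}m^{2p}\Delta_m^2(\gamma)=C_p(\gamma):=\kappa_p\min_{c\in\mathbb R}\mathcal J(w_c)\in(0,\infty).$$
*For integer $p$, $C_p(\gamma)=\kappa_p\,[(p-1)!]^2(2p+1)^{2p+1}\gamma^{2p-2}$. In particular, $C_2(\gamma)=625\gamma^2/144$.*

The exponent $2p$ does not change when $\gamma$ crosses $1/[2(p-1)]$. Setting $p=1$ in the last formula gives $9/(4m^2)$, the classical loss for optimally spaced quantiles of an exponential law (see Eubank, 1981, for the general theory). In this sense, $m$ well-placed $L^p$-quantiles are more informative than $m$ quantiles when $m$ is large. The designs that we construct depend on $\gamma$, and the limit in $m$ is taken after the limit in $n$.

Theorem 3 is a statement about splines with free knots. For integer $p$ and smooth functions on a compact interval, such asymptotics are due to Barrow and Smith (1978). They are closely related to the design problem of Sacks and Ylvisaker (1966); see Ritter (1996). For non-integer $p$, the constant $\kappa_p$ is known for regularly placed points (Stein, 1995; Unser and Blu, 2000). The main difficulty here is the lower bound over all configurations of knots, because $D^p$ is then nonlocal. We reduce it to an inequality for power sums.

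## 4 An example with two expectiles

Let $p=2$ and $1/2\le\gamma<1$, so that the variance is infinite. With $m=2$, equation (3.1) reads, with probability tending to one,
$$\frac t{1-t}\left(1-\hat u_2^{\,1-1/t}\right)=\frac kN\,(1-\tau_2\hat u_2).$$
The efficiency $1-\Delta^2$ is the squared correlation of $\log X$ and $\min(X,\tau_2^{-\gamma})$, where $X\sim P_\gamma$.

Take $\gamma=2/3$, close to the value found by Girard et al. (2020) for the Salt River data, and $\tau_2=1/27$. Then $\min(X,9)$ has variance $32/9$, and its covariance with $a\log X$ is $4-2\log3$. Therefore
$$1-\Delta^2=\tfrac98(2-\log3)^2\approx0.91.$$
With one expectile, no estimator has a local minimax error of smaller order than $k^{-1/3}$. A second expectile restores the order $k^{-1/2}$, with 91% of the efficiency of the Hill estimator.

## 5 Appendix

The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line. We write $\mathbf B(s)=\operatorname{diag}(b_1(s),\dots,b_m(s))$, $\mathbf B=\mathbf B(\ell)$ and $b_i=b_i(\ell)$. The ratio $b_m/(\ell\delta_n)$ has a finite positive limit.

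Throughout, $\gamma_n=\gamma+O(\delta_n)$. Since $\delta_n\log k\to0$, for each $R>0$,
$$x^{-1/\gamma_n}/x^{-a}\to1\quad\text{uniformly in }1\le x\le R\ell^\gamma.\tag{5.1}$$
If $P_\gamma$ satisfies $\mathcal B$, so does the sequence $P_{\gamma_n}$. Indeed, under $P_t$ the expectation in $\mathcal B$ equals $e_n(t)=\int_0^1\min(k/(ns),1)^t\,ds$. Monotonicity and Jensen's inequality give $e_n(\gamma_n)\le e_n(\gamma)^{\min(1,\gamma_n/\gamma)}=o(k^{-1/2})$.

### 5.1 Preliminary results

The first lemma describes the information carried by the $K_i$.

**Lemma 1.** *i) If $d<m$, then $\sum_{i,j>d}\eta_i(\Sigma^{-1})_{ij}\eta_j=(1-\Delta^2)/\gamma^2$.*

*ii) We have $\eta_m\ne0$ for every design if $m\le p$, and for almost every design if $m>p$.*

*Proof.* i) The left-hand side is $\gamma^{-2}$ times the variance of the projection of $a\log x$ on $\mathcal S(u^0)\cap L^2(P_\gamma)$, and $a\log x$ has variance 1.

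ii) If $m\le p$, the integral representation of divided differences shows that $K_m$ is a positive mixture of functions $(x-v)_+^{p-m}$. It is nondecreasing and not constant, so $\eta_m>0$.

If $m>p$, then by (2.1), $P_tK_m(\cdot\,;u)$ is a signed divided difference of $v\mapsto v^{r-1/t}/g_p(t)$. It is thus real analytic in $(t,u_2,\dots,u_m)\in(0,1/r)\times(0,\infty)^{m-1}$. At $u=(1,\dots,1)$ it equals
$$\frac{\Gamma(p)\,\Gamma(1/t+m-p)}{(m-1)!\;\Gamma(1/t)},$$
whose derivative in $t$ is nonzero because the digamma function is strictly increasing. Hence $\eta_m$ is a nonzero analytic function of $u^0$, and it vanishes on a null set only. ∎

The next result is a local limit theorem. Let $u\to u^0$ as $n\to\infty$, and put
$$\xi(x)=\mathbf M(u)\left((x-u_j)_+^r-\omega_j(u_j-x)_+^r\right)_{1\le j\le m}.$$

**Lemma 2.** *There is a Lévy process $(Z_t)$, depending only on $(p,\gamma,\tau)$, with bounded continuous densities $\phi_t$ and the following properties. Its last $m-d$ coordinates form a Brownian motion with covariance $\Sigma$, independent of the others. If the $X_i$ are i.i.d. with law $P_{\gamma_n}$ and $n'/\ell\to t>0$, then:*

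*i) $\mathbf B^{-1}\sum_{i\le n'}(\xi(X_i)-\mathbb E\xi(X_1))\xrightarrow{d}Z_t$;*

*ii) if $m$ divides $n'$, the law of this sum dominates a positive measure whose density $\pi_n$ is continuous and converges uniformly to $\phi_t$.*

*Proof.* On $[1,\infty)$ we have $\xi=K(\cdot\,;u)+O(k/n)\mathbb 1_{[1,u_m]}$ and $|\xi_i(x)|\le Cx^{p-i}$. Fix $R>0$ and let $s\to\infty$ with $s\le\ell$. By (2.2) and (5.1),
$$s\operatorname{Var}\left(\mathbf B(s)^{-1}\xi(X_1)\,\middle|\,X_1\le Rs^\gamma\right)\to\mathbf C(R),\tag{5.2}$$
where $\mathbf C(R)$ is block diagonal. Its heavy block has entries $\beta_i\beta_j\int_0^Rx^{2p-i-j}ax^{-a-1}dx$, its critical entry (if any) is $\beta_i^2$, and its light block is $\Sigma$. All three are positive definite.

To see that the other entries vanish, pair first a heavy index with a non-heavy one. Split the expectation at $x=\varepsilon s^\gamma$, apply the Cauchy–Schwarz inequality on each part, and let $s\to\infty$, then $\varepsilon\to0$. For a critical index paired with a light one, $\mathbb E|\xi_i\xi_j|$ is bounded while $s/(b_i(s)b_j(s))\to0$.

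i) Away from the origin, the measures $\ell\,\mathbb P(\mathbf B^{-1}\xi(X_1)\in\cdot)$ converge to the image of $ax^{-a-1}dx$ on $(0,\infty)$ under $x\mapsto(\beta_ix^{p-i}\mathbb 1_{\{i\text{ heavy}\}})_i$. Since $r<a$,
$$\lim_{R\to\infty}\limsup_n\ \ell\,\mathbb E\left[|\mathbf B^{-1}\xi(X_1)|\,\mathbb 1_{\{X_1>R\ell^\gamma\}}\right]=0,$$
so centring at the mean is legitimate. Together with (5.2), these are the classical convergence criteria for triangular arrays (Meerschaert and Scheffler, 2001, Section 3.2). The Gaussian part of the limit has covariance $\mathbf C(0+)$, and the jumps affect the heavy coordinates only.

ii) Let $\varphi$ be the characteristic function of $\xi(X_1)$. Since $|\mathbf B(s)^{-1}\xi|\le C$ on $[1,s^\gamma]$, there is $c_0\in(0,1)$ such that $|\mathbf B(s)\theta|=c_0$ implies $|\langle\theta,\xi\rangle|\le1/2$ on this interval. By (5.2) there is $s_0\ge e$ such that, for such $\theta$ and $s_0\le s\le\ell$,
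$$1-|\varphi(\theta)|^2\ge\tfrac13\,\mathbb E\left[\langle\theta,\xi(X_1)-\xi(X_2)\rangle^2\,\mathbb 1_{\{X_1,X_2\le s^\gamma\}}\right]\ge c/s.$$
Choose $\theta_0>0$ so that $|\theta|\le\theta_0$ implies $|\mathbf B(s_0)\theta|\le c_0$. If $|\theta|\le\theta_0$ and $|\mathbf B\theta|\ge1$, then by continuity $|\mathbf B(s)\theta|=c_0$ for some $s\in[s_0,\ell]$. Each $b_i(s)/s$ is decreasing, so $|\mathbf B\theta|\le c_0\ell/s$. Consequently
$$|\varphi(\theta)|^{n'}\le Ce^{-c|\mathbf B\theta|}\qquad\text{for }|\theta|\le\theta_0.\tag{5.3}$$
In particular, $Z_t$ has an integrable characteristic function.

For the other frequencies we use the familiar device of splitting off a smooth component (see Bally and Caramellino, 2016). Fix a point with $u_1^0<x_1<u_2^0<\dots<u_m^0<x_m$. Near it, the map $(x_l)\mapsto\sum_l\xi(x_l)$ converges in $C^1$. The limiting Jacobian is $\mathbf M(u^0)$ times the invertible triangular matrix $(r(x_l-u_j^0)_+^{r-1})_{j,l}$. By the inverse function theorem, for large $n$ the law of $\sum_{l\le m}\xi(X_l)$ dominates $\varepsilon_0\varrho$, for a fixed $\varepsilon_0\in(0,1)$ and a fixed density $\varrho\in C_c^\infty$.

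Write $\varphi^m=\varepsilon_0\hat\varrho+(1-\varepsilon_0)\varphi_1$, with $\varphi_1$ a characteristic function, and $n'=mL$. The law of $\sum_{i\le n'}\xi(X_i)$ dominates the positive measure with Fourier transform $\varphi^{n'}-((1-\varepsilon_0)\varphi_1)^L$. This transform is within $(1-\varepsilon_0)^L$ of $\varphi^{n'}$. It is also bounded in modulus by
$$L|\hat\varrho|\,(1-\varepsilon_0+\varepsilon_0|\hat\varrho|)^{L-1},$$
whose integral over $|\theta|>\theta_0$ is exponentially small in $\ell$. As $\det\mathbf B$ grows polynomially, Fourier inversion, i), (5.3) and dominated convergence give the result. ∎

The remaining lemmas serve Theorem 3. The first implies that equidistant nodes are optimal for periodic quadrature in a Sobolev space of real order, which for integer orders is due to Žensykbaev (1977). Testing against a Blaschke product is standard in optimal recovery (Osipenko, 2000).

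**Lemma 3.** *Let $s_l=\sum_{j=1}^mc_jz_j^l$, with $c_j\in\mathbb C$ and $|z_j|=1$. For all $R>0$,*
$$\sum_{l\ge1}\frac{|s_l|^2}{(l+R)^{2p}}\ge\frac{\zeta(2p)\,|s_0|^2}{(m+R)^{2p}}.$$

*Proof.* Let $0<t<1$, and let $\sum_{l\ge0}\alpha_lz^l$ be the Blaschke product with zeros $\sqrt t\,z_1,\dots,\sqrt t\,z_m$. Then $|\alpha_0|^2=t^m$, $\sum_l|\alpha_l|^2=1$ and $\sum_l\alpha_lt^{l/2}s_l=0$. The Cauchy–Schwarz inequality gives $t^m|s_0|^2\le(1-t^m)\sum_{l\ge1}t^l|s_l|^2$, that is,
$$\sum_{l\ge1}t^l|s_l|^2\ge|s_0|^2\sum_{j\ge1}t^{jm}.$$
Put $t=e^{-v}$, integrate against $v^{2p-1}e^{-Rv}dv/\Gamma(2p)$, and use $jm+R\le j(m+R)$. ∎

From now on, $\|\cdot\|$ is the norm of $L^2((0,\infty),\varpi)$.

**Lemma 4.** *Let $e_m$ be real functions vanishing on $(-\infty,0)$, with $\|e_m\|<\infty$. Suppose that $D^pe_m=v_m-\mu_m$ on $(0,\infty)$, where $v_m\to w$ in $C^\infty(0,\infty)$ and $\mu_m$ is a signed measure carried by at most $m$ points. Then $\liminf m^{2p}\|e_m\|^2\ge\kappa_p\mathcal J(w)$. The same holds along subsequences.*

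*Proof.* We may assume that $m^p\|e_m\|$ has a finite limit. Let $Q\subset(0,\infty)$ be a compact interval on which $w\ne0$, and let $m_Q$ be the number of atoms of $\mu_m$ in its interior. Passing to a subsequence, assume $m_Q/m\to\vartheta_Q$.

Fix $0<T<|Q|$. Mollifying the indicator of an interval of length $T$ gives a smooth $\chi\ge0$, supported in the interior of $Q$, with $\sum_{j\in\mathbb Z}\chi(\cdot+jT)=1$. For large $m$, the functions $\chi_m=\chi/v_m$ are bounded in every $C^s$. With $\theta_l=2\pi l/T$ and $l\ge0$,
$$\langle D^pe_m,\chi_me^{-i\theta_l\cdot}\rangle=T\,\mathbb 1_{\{l=0\}}-s_l,\qquad s_l=\int\chi_m(y)e^{-i\theta_ly}\mu_m(dy).$$
The $s_l$ are power sums with $m_Q$ terms.

The transpose $D_-^p$ of $D^p$ is the Fourier multiplier that sends $e^{-i\theta y}$ to $(i\theta)^pe^{-i\theta y}$. Applied to a test function, it gives a function vanishing to the right of the support of that test function. For $\theta\ge\theta_1$ and $v\in\mathbb R$,
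$$|(i(\theta+v))^p-(i\theta)^p|\le C\theta^{p-1}(1+|v|)^p.$$
Writing $\chi_m$ as a Fourier integral, we get, uniformly on $\mathbb R$,
$$D_-^p(\chi_me^{-i\theta\cdot})=(i\theta)^p\chi_me^{-i\theta\cdot}+O(\theta^{p-1}).$$
Since $\int_0^{\max Q}|e_m|\le C\|e_m\|$, it follows that
$$|s_l|\le\theta_l^p\,|\widehat{\chi_me_m}(\theta_l)|+Cl^{p-1}\|e_m\|\quad(l\ge1).$$
Likewise $|s_0-T|\le C\|e_m\|\to0$, so $m_Q\ge1$ eventually.

Apply Parseval's identity to the real $T$-periodization of $\chi_me_m$, and then Jensen's inequality with the weights $\chi(y+jT)$. This yields
$$\sum_{l\ge1}|\widehat{\chi_me_m}(\theta_l)|^2\le\frac T2\int_Q(e_m/v_m)^2.$$
Moreover $\sum_{l\ge1}l^{2p-2}(l+R)^{-2p}\le1/R$. Lemma 3 and Minkowski's inequality now give
$$\frac{\sqrt{\zeta(2p)}\,|s_0|}{(m_Q+R)^p}\le\left(\frac{2\pi}T\right)^p\left(\frac T2\int_Q\frac{e_m^2}{v_m^2}\right)^{1/2}+\frac{C\|e_m\|}{\sqrt R},$$
with $C$ independent of $m$ and $R$. Multiply by $m^p$. The right-hand side stays bounded, so $\vartheta_Q>0$. Letting $m\to\infty$, then $R\to\infty$, then $T\uparrow|Q|$, we obtain
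$$\liminf m^{2p}\int_Qe_m^2\varpi\ge\kappa_p\,\vartheta_Q^{-2p}\,|Q|^{2p+1}\min_Q(w^2\varpi).$$
Sum this over finitely many such intervals with disjoint interiors. Since $\sum\vartheta_Q\le1$, Hölder's inequality gives
$$\lim m^{2p}\|e_m\|^2\ge\kappa_p\Big(\sum_Q|Q|\min_Q(w^2\varpi)^{1/(2p+1)}\Big)^{2p+1}.$$
The supremum of the right-hand side over all such families is $\kappa_p\mathcal J(w)$. ∎

Fix an integer $J>p+1$. Call a compactly supported distribution *balanced* if its moments of orders $0,\dots,J-1$ vanish. Put $\Theta(t)=-\sum_{l\ne0}(2\pi il)^{-p}e^{2\pi ilt}$. This function is real, continuous and 1-periodic, with $\int_0^1\Theta^2=\kappa_p$.

**Lemma 5.** *Let $W$ be smooth, balanced and supported in a compact interval $Q\subset(0,\infty)$. Let $\lambda=\Lambda'$ be smooth and positive, with $\int_Q\lambda=1$. For each integer $M\ge1$ there is a signed measure $\mu$, carried by at most $M+J+1$ points of $Q$, such that*
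$$I^p(W-\mu)=M^{-p}\,W\lambda^{-p}\,\Theta(M\Lambda)+O(M^{-p-1})\quad\text{in }L^2(\mathbb R).$$
*Moreover, $I^pW\in L^2(\mathbb R)$. For fixed $Q$ and $\lambda$, these bounds are uniform over families of $W$ bounded in $C^\infty$.*

*Proof.* We may take $\lambda$ constant outside a neighbourhood of $Q$. Let $\mu_0$ give mass $W(y)/(M\lambda(y))$ to each $y\in Q$ with $M\Lambda(y)\in\mathbb Z$. By Poisson summation,
$$W-\mu_0=-W\sum_{l\ne0}e^{2\pi ilM\Lambda}.$$
The substitution $t=\Lambda(y)-\Lambda(v)$ in the integral defining $I^p$ gives
$$I^p(We^{i\theta\Lambda})(y)=\frac{e^{i\theta\Lambda(y)}}{\Gamma(p)}\int_0^\infty t^{p-1}G_y(t)e^{-i\theta t}dt,\qquad G_y(t)=\Big(\frac{y-v}t\Big)^r\frac{W(v)}{\lambda(v)}.$$
Here $G_y$ is smooth and compactly supported on $[0,\infty)$, with $G_y(0)=W(y)\lambda(y)^{-p}$. By the endpoint expansion of Fourier integrals (Erdélyi, 1956, Section 2.8), the last integral equals $\Gamma(p)(i\theta)^{-p}G_y(0)+O(|\theta|^{-p-1})$, locally uniformly in $y$. Summing over $\theta=2\pi lM$ gives the expansion for $\mu_0$, uniformly on $y\le\max Q+1$. To the left of $Q$, all terms vanish.

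Integrating by parts $J$ times shows that
$$|\langle W-\mu_0,f\rangle|\le CM^{-J}\|f\|_{C^J(Q)}.$$
We can therefore add masses of size $O(M^{-J})$ at $J$ fixed points of $Q$ to obtain $\mu$ with $W-\mu$ balanced. This preserves both the local expansion and the last inequality.

For $y>\max Q+1$, subtract from $v\mapsto(y-v)^r$ its Taylor polynomial of degree $J-1$ at a point of $Q$. The remainder is $O(y^{r-J})$ in $C^J(Q)$. Hence $I^p(W-\mu)(y)=O(M^{-J}y^{r-J})$, and similarly $I^pW(y)=O(y^{r-J})$. Both bounds are square integrable at infinity. ∎

### 5.2 Proofs of the main results

#### 5.2.1 Proof of Proposition 1

Let $\gamma_n=\gamma+hb_m/\ell$. The law of $S_n$ does not depend on the scale, so we take $\sigma=1$. With $u_1=1$ held fixed, define
$$\Phi_t(y,u)=\mathbf M(u)(\tau_ju_j^r)_j-y\,P_tK(\cdot\,;u)=\mathbf M(u)\left(\tau_ju_j^r-y\,u_j^{r-1/t}/g_p(t)\right)_j.$$
Then $\Phi_\gamma(g,u^0)=0$. Put $D_j=a\tau_j(u_j^0)^{r-1}$. The Jacobian matrix of $\Phi_\gamma$ at $(g,u^0)$ is $\mathbf M(u^0)$ times a triangular matrix with diagonal $(-1/g,D_2,\dots,D_m)$. Since $D_1=a$, its absolute determinant is
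$$\mathcal D=\frac\gamma g\,|\det\mathbf M(u^0)|\prod_{j=1}^mD_j>0.$$
Let $\mathcal O$ be a neighbourhood of $(g,u^0)$ on which $\Phi_\gamma$ is a diffeomorphism. Set $\Psi_n=k\mathbf B^{-1}\Phi_\gamma$, and let $Z$ be the process of Lemma 2 at time 1.

*Step 1: a minorant of the density.* We use a one-sided form of the Rice-type formula for densities of M-estimators (Skovgaard, 1990). Put $H(q)=(H_j(q_j))_j$. Each $H_j$ is a locally absolutely continuous decreasing bijection of $\mathbb R$. Almost surely $\hat q_1$ is not an observation, because $H_1(Y_i)$ is strictly decreasing in $Y_i$ given the other observations. Thus $N(\cdot)$ is constant near $\hat q_1$.

Let $(\varrho_l)$ be a nonnegative approximate identity on $\mathbb R^m$. For bounded continuous $f\ge0$, a change of variables shows that, almost surely,
$$\int f(q,N(q_1))\,\varrho_l(H(q))\prod_j|H_j'(q_j)|\,dq\to f(\hat q,N)\quad\text{as }l\to\infty,$$
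and that the left-hand side is at most $\sup f$. By dominated convergence and Fatou's lemma, the law of $(\hat q,N)$ dominates the measure with density
$$R_n(q,N_0)=\liminf_{l\to\infty}\mathbb E\Big[\varrho_l(H(q))\prod_j|H_j'(q_j)|\;\mathbb 1_{\{N(q_1)=N_0\}}\Big].$$

*Step 2: asymptotics of the minorant.* Fix $z\in\mathbb R^m$ and $\varepsilon\in(0,1)$. For large $n$ we have $z=\Psi_n(y,u)$, where $(y,u)\to(g,u^0)$. Put $N_0=\lfloor ky\rfloor\sim\ell$ and $n'=m\lfloor\varepsilon\ell/m\rfloor$. Consider $q=q_1u$ with $\lambda:=nq_1^{-1/\gamma_n}\le2N_0$. The estimates in this step are uniform in such $\lambda$.

Condition on $N(q_1)=N_0$ and put $X_i=Y_i/q_1$. After relabelling, $X_1,\dots,X_{N_0}$ are i.i.d. with law $P_{\gamma_n}$. The other $X_i$ are independent of them and i.i.d. in $(0,1]$, with mean $o(k^{-1/2})$ by $\mathcal B$. We have $q_1^{-r}\mathbf M(u)H(q)=\sum_{i\le n}\xi(X_i)$. All summands of $H_j$ are decreasing, so $|H_j'(q_j)|\ge q_1^{r-1}D_{n,j}$, where
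$$D_{n,j}=r\sum_{i>n'}\left\{(X_i-u_j)_+^{r-1}+\omega_j(u_j-X_i)_+^{r-1}\right\}.$$
Integrate out $X_1,\dots,X_{n'}$ using Lemma 2 ii), and apply Fatou's lemma again. With expectations now conditional on $N(q_1)=N_0$,
$$R_n(q,N_0)\ge\mathbb P(N(q_1)=N_0)\,\frac{|\det\mathbf M(u)|}{q_1^m\det\mathbf B}\;\mathbb E\Big[\pi_n(V_n)\prod_jD_{n,j}\Big],\tag{5.4}$$
where $V_n=-\mathbf B^{-1}\{n'\mathbb E\xi(X_1)+\sum_{i>n'}\xi(X_i)\}$.

Since $|(u_j-x)^r-u_j^r|\le Cx$ on $[0,1]$ and $k^2/n=o(\sqrt k)$,
$$N_0\,\mathbb E\xi(X_1)+\sum_{i>N_0}\xi(X_i)=-k\Phi_{\gamma_n}(N_0/k,u)+o_{\mathbb P}(\sqrt k).$$
Furthermore,
$$k\mathbf B^{-1}\Phi_{\gamma_n}(N_0/k,u)=z-N_0\mathbf B^{-1}(P_{\gamma_n}K-P_\gamma K)+o(1)\to z-h\eta^*.$$
Lemma 2 i) therefore gives $V_n\xrightarrow{d}z-h\eta^*-Z_{1-\varepsilon}$.

Next, apply the law of large numbers to the nonnegative summands of $D_{n,j}$, with each power truncated at a large constant. After division by $k$, the exceedances contribute at least $(1-\varepsilon)(a-r)\tau_j(u_j^0)^{r-1}-o_{\mathbb P}(1)$, as is seen by differentiating (2.1). The other observations contribute at least $r\tau_j(u_j^0)^{r-1}-o_{\mathbb P}(1)$. Thus $D_{n,j}/k\ge(1-\varepsilon)D_j-o_{\mathbb P}(1)$.

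As $\pi_n\to\phi_\varepsilon$ uniformly and $\phi_\varepsilon*\phi_{1-\varepsilon}=\phi_1$, we conclude that
$$\liminf_n\ k^{-m}\,\mathbb E\Big[\pi_n(V_n)\prod_jD_{n,j}\Big]\ge(1-\varepsilon)^m\phi_1(z-h\eta^*)\prod_jD_j.\tag{5.5}$$

*Step 3: integration over $q_1$.* We have $q_1^{-m}dq=\gamma_n\lambda^{-1}d\lambda\,du_2\cdots du_m$, and
$$\int_0^n\binom n{N_0}\Big(\frac\lambda n\Big)^{N_0}\Big(1-\frac\lambda n\Big)^{n-N_0}\frac{d\lambda}\lambda=\frac1{N_0}.$$
By Chebyshev's inequality for the Beta law, the range $\lambda\le2N_0$ carries a fraction $1-o(1)$ of this integral. Replacing $N$ by $(N+U)/k$ multiplies the density by $k$. By (5.4) and (5.5), the resulting minorant of the density of $S_n$ at $(y,u)$ is at least
$$\frac{k^m\mathcal D}{\det\mathbf B}\left\{(1-\varepsilon)^m\phi_1(z-h\eta^*)-o(1)\right\}.$$
The first factor is asymptotically equivalent to the absolute Jacobian of $\Psi_n$ at $(y,u)$.

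Since $\varepsilon$ is arbitrary, the law of $\Psi_n(S_n)$ on $\{S_n\in\mathcal O\}$ dominates a measure whose density $F_n$ satisfies $\liminf F_n\ge\phi_1(\cdot-h\eta^*)$ everywhere. Then $\int\min\{F_n,\phi_1(\cdot-h\eta^*)\}\to1$ by dominated convergence, which proves both assertions. ∎

#### 5.2.2 Proof of Theorem 1

Put a compactly supported prior on $h$, where $\gamma'=\gamma+hb_m/\ell$, and let $\log\sigma$ be independently uniform on $[-L,L]$. A change of scale translates $\log\hat q_1$ and leaves $(N,\hat u)$ unchanged. For fixed $n$, as $L\to\infty$, the joint law of $(h,N,\hat u,\log\hat q_1)$ is therefore within $o(1)$ in total variation of one in which $\log\hat q_1$ is uniform and independent of the rest.

It follows that the maximal error probability of $T_n$, over $\sigma$ and the support of the prior, is at least the Bayes risk of the experiment in which only $S_n$ is observed. By Proposition 1, the injectivity of $\Psi_n$ and dominated convergence in $h$, its lower limit is at least the Bayes risk for estimating $h$ from $Z+h\eta^*$.

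i) Since $Z$ has a density, $Z$ and $Z+h_0\eta^*$ are within $1/3$ in total variation for all small $h_0>0$. Under the uniform prior on $\{0,h_0\}$, any estimator of $h$ then errs by more than $h_0/3$ with probability at least $1/3$. Take $h_0$ so small that $h_0b_m/\ell\le\delta_n$ eventually.

ii) Here $d<m$ and $b_m/\ell=\ell^{-1/2}$. The first $d$ coordinates of $Z+h\eta^*$ do not depend on $h$ and are independent of the others. The others form a Gaussian shift experiment with Fisher information $(1-\Delta^2)/\gamma^2$, by Lemma 1. For the loss $\mathbb 1_{\{|\hat h-h|>t\}}$ and uniform priors on intervals increasing to $\mathbb R$, its Bayes risk tends to $\mathbb P(\gamma|G|>t\sqrt{1-\Delta^2})$. ∎

#### 5.2.3 Proof of Theorem 2

The assertions about $\Delta<1$ follow from Lemma 1. We treat the two sampling models together, with $\gamma_n=\gamma$ under $\mathcal C_2(\gamma,\rho,A)$. Let $s_n$ be the quantile of level $1-\ell/n$, and put
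$$X_i=Y_i/s_n,\qquad E_n(x)=\ell^{-1}\#\{i:X_i>x\}-x^{-1/\gamma_n}.$$
For every small $\varepsilon>0$, the following hold.

- **(a)** $\mathbb E E_n(x)=o(k^{-1/2})\,x^{-a+\varepsilon}$, uniformly in $x\ge1/2$.
- **(b)** $\sqrt\ell\,E_n(x)$ converges in distribution to $\mathbb W(x^{-a})$ for the norm $\sup_{x\ge1/2}x^{a/2-\varepsilon}|\cdot|$, where $\mathbb W$ is a standard Brownian motion.

Under $\mathcal C_2(\gamma,\rho,A)$ with $\sqrt kA(n/k)\to0$, these follow from Theorems 2.3.9 and 5.1.4 of de Haan and Ferreira (2006), in which $1/2$ may be replaced by any positive lower bound on $x$. For Pareto laws with index $\gamma_n$, the mean in (a) is zero, and (b) follows from the fixed-index case by the substitution $x\mapsto x^{\gamma/\gamma_n}$.

*Step 1: the large observations.* We claim that if $l\ge1$ is not light and $x_0\ge1$, then
$$\int_{x_0}^\infty x^{p-l-1}E_n(x)\,dx=O_{\mathbb P}(b_l/\ell).\tag{5.6}$$
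By (a) and (5.1), $\limsup_n\mathbb P(\max_iX_i>R\ell^\gamma)\le R^{-a}$. Outside this event, the integral over $x>R\ell^\gamma$ is deterministic and of order $\ell^{\gamma(p-l)-1}$. The integral over $[x_0,R\ell^\gamma]$ has mean $o(k^{-1/2})$, because $p-l<a$. Its variance is at most
$$C\ell^{-1}\int_{x_0}^{R\ell^\gamma}x^{2(p-l)-a-1}dx=O(b_l^2/\ell^2).$$
This proves (5.6).

*Step 2: consistency of the thresholds.* For $v$ in a compact subset of $(0,\infty)$,
$$|(v-x)_+^r-v^r|\le C\left\{\min(|x|,1)+|x|^r\mathbb 1_{\{x<-1\}}\right\}.$$
Since $s_n/q_n$ has a positive limit, $\mathcal B$ and Markov's inequality give, uniformly in such $v$,
$$\omega_j\sum_i(v-X_i)_+^r=k\tau_jv^r+o_{\mathbb P}(\sqrt k).\tag{5.7}$$
For fixed $v\ge1/2$, the binomial series, (b) and (5.6) show that $\int_v^\infty(x-v)^{r-1}E_n(x)dx\to0$ in probability. Hence
$$\frac{H_j(s_nv)}{ks_n^r}\xrightarrow{\mathbb P}v^{r-a}-\tau_jv^r.$$
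By monotonicity, $\hat v:=\hat q_1/s_n\to1$ and $\hat u\to u^0$ in probability. Also $N/\ell=\hat v^{-1/\gamma_n}+E_n(\hat v)\to1$ in probability.

*Step 3: the basis functions.* Write $\hat K_i=K_i(\cdot\,;\hat u)$. The equations $H_j(\hat q_j)=0$, (5.7) and an integration by parts yield
$$\frac N\ell\left(L_n\hat K_i-P_{\gamma_n}\hat K_i\right)=\int_1^\infty\hat K_i'(x)E_n(\hat vx)\,dx-E_n(\hat v)P_{\gamma_n}\hat K_i+o_{\mathbb P}(k^{-1/2}).\tag{5.8}$$
For light $i$ and small $\varepsilon$, the map $u\mapsto K_i'(\cdot\,;u)$ is continuous into $L^1((1,\infty),x^{\varepsilon-a/2}dx)$. By (b), the right-hand sides of (5.8) for $i>d$, multiplied by $\sqrt\ell$, converge jointly to
$$\int_1^\infty K_i'(x;u^0)\left\{\mathbb W(x^{-a})-x^{-a}\mathbb W(1)\right\}dx.$$
This vector has law $\mathcal N(0,\Sigma)$.

For $i\le d$, expand $\hat K_i'$ by (2.2) on $\{x>2u_m^0/\hat v\}$. The finitely many terms with a non-light index $l\ge i$ are controlled by (5.6). The remainder of the series and the rest of the integral are controlled by (b). Thus, for all $i\le m$,
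$$L_n\hat K_i-P_{\gamma_n}\hat K_i=O_{\mathbb P}(b_i/\ell).\tag{5.9}$$

*Step 4: the estimating equation.* Since $L_n\hat K_1=1/g_p(\hat\gamma_n)$, (5.9) shows that $\hat\gamma_n-\gamma=O_{\mathbb P}(k^{-c})$ for some $c>0$. The step function $d(\cdot)$ is right-continuous, so $\mathbb P(\hat d=d)\to1$.

The coefficients of $f_n$ therefore converge in probability to those of a function $f$. If $d=m$, then $f=K_m$ and $m<p$. If $d<m$, then $f$ is the projection of $\log x$ on $\mathcal S(u^0)\cap L^2(P_\gamma)$, and
$$\operatorname{Var}(f)=\operatorname{Cov}(\log x,f)=\gamma^2(1-\Delta^2).$$
By (2.1), $t\mapsto P_tf_n$ converges in probability to $t\mapsto P_tf$ in $C^1$ near $\gamma$. The derivative $\dot f$ of the limit at $\gamma$ is $\eta_m\ne0$ in the first case, and $1-\Delta^2$ in the second.

When $\dot f\neq0$, with probability tending to one, (3.1) has exactly one solution in a small fixed neighbourhood of $\gamma$. This solution is consistent, so it is $\tilde\gamma_n$, and
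$$\tilde\gamma_n-\gamma_n=\frac{L_nf_n-P_{\gamma_n}f_n}{\dot f+o_{\mathbb P}(1)}.$$
Statement i) follows from (5.9). Statement ii) follows from Step 3, the limiting variance being $\operatorname{Var}(f)/\dot f^2=\gamma^2/(1-\Delta^2)$. ∎

#### 5.2.4 Proof of Theorem 3

After the substitution $y=x-1$, $\Delta_m(\gamma)$ is the infimum of $\|\psi_c-I^p\mu\|$ over $c\in\mathbb R$ and signed measures $\mu$ carried by $0$ and $m-1$ points of $(0,\infty)$.

*Step 1: the constant.* For $y>0$,
$$w_c(y)=\frac{d^J}{dy^J}\left\{\frac{y^{J-p}}{\Gamma(J-p)}\int_0^1(1-t)^{J-p-1}\psi_c(ty)\,dt\right\}=w_0(y)+\frac{c\,y^{-p}}{\Gamma(1-p)}.$$
Hence $w_c$ is smooth and, for fixed $c$ and every integer $s\ge0$,
$$|w_c^{(s)}(y)|\le C_s\,y^{-p-s}\log(2+y).\tag{5.10}$$
This envelope has finite $\mathcal J$ when $s=0$, so $\mathcal J(w_c)$ is finite and continuous in $c$.

For integer $p$, $|w_c(y)|=a(p-1)!\,(1+y)^{-p}$, which gives the stated formula. For non-integer $p$, $w_0(y)\sim ay^{1-p}/\Gamma(2-p)$ as $y\to0$, so no $w_c$ vanishes identically. In that case $\mathcal J(w_c)\to\infty$ as $|c|\to\infty$. The minimum is therefore always attained and positive.

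*Step 2: the lower bound.* Choose $e_m=\psi_{c_m}-I^p\mu_m$ with $\|e_m\|\le\Delta_m(\gamma)+m^{-p-1}$. On $(0,\infty)$ we have $D^pe_m=w_{c_m}-\mu_m$. If $p$ is an integer, or along any subsequence on which $c_m$ converges, Lemma 4 gives $\liminf m^{2p}\|e_m\|^2\ge C_p(\gamma)$.

If $p$ is not an integer and $|c_m|\to\infty$ along a subsequence, apply Lemma 4 to $e_m/c_m$, with $w=y^{-p}/\Gamma(1-p)$. It gives $m^{2p}\|e_m\|^2\to\infty$ along that subsequence. Thus $\liminf m^{2p}\Delta_m^2(\gamma)\ge C_p(\gamma)$.

*Step 3: a dyadic decomposition.* Fix a minimizing $c$. Take a smooth $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Take also $\varrho_0,\dots,\varrho_{J-1}\in C_c^\infty(1,2)$ with $\int y^j\varrho_l=\mathbb 1_{\{j=l\}}$ for $0\le j,l<J$. For $i\in\mathbb Z$, put $\psi^i=\psi_c(2^i\cdot)$ and
$$\Omega^i=\chi D^p\psi^i-\sum_{j<J}\langle D^p\psi^i,\chi y^j\rangle\varrho_j,\qquad \Omega_i=2^{-ip}\,\Omega^i(2^{-i}\cdot).$$
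These distributions are balanced. Since $|\psi^i|\le C(1+i_+)$ on $[0,2]$, the pairings are $O(1+i_+)$, and $(\Omega^i)_{i\le0}$ is a bounded family of distributions supported in $[0,2]$.

On $(-\infty,2^i)$ we have $\Omega_i=D^p\psi_c$, and hence $I^p\Omega_i=\psi_c$. For fixed $y>0$ and $i\to-\infty$, the Taylor argument of Lemma 5 gives
$$I^p\Omega_i(y)=I^p\Omega^i(2^{-i}y)=O\big((2^{-i}y)^{r-J}\big)\to0.$$
With $W_i=\Omega_{i+1}-\Omega_i$, it follows that, pointwise on $(0,\infty)$,
$$\psi_c=\sum_{i\in\mathbb Z}I^pW_i,\qquad w_c=\sum_{i\in\mathbb Z}W_i.$$
Each $W_i$ is smooth, balanced and supported in $[2^i,2^{i+2}]$. By (5.10), $2^{ip}W_i(2^i\cdot)$ is $O(1+i_+)$ in every $C^s$.

Apply Lemma 5 to these rescaled functions, with constant $\lambda$, and note that $\varpi\le a(1+2^i)^{-a-1}$ on $[2^i,\infty)$. For every integer $M\ge0$ we obtain a measure $\mu_i$, carried by at most $(J+2)M$ points, such that
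$$\|I^p(W_i-\mu_i)\|\le\frac{C(1+i_+)\,2^{i/2}}{(1+2^i)^{(a+1)/2}}\,(1+M)^{-p}\le C\vartheta^{(p+1)|i|}(1+M)^{-p},\tag{5.11}$$
for some fixed $\vartheta\in(0,1)$. The case $M=0$, where $\mu_i=0$, shows that the series for $\psi_c$ also converges in norm.

*Step 4: the upper bound.* Fix a large $L$. For $|i|>L$, use (5.11) with $M=\lfloor m\vartheta^{|i|}\rfloor$. Altogether these terms require at most $C\vartheta^Lm$ points and leave an error of norm at most $C\vartheta^Lm^{-p}$.

Apply Lemma 5 to $W=\sum_{|i|\le L}W_i$, with $M=\lfloor(1-C\vartheta^L)m\rfloor-J-2$. The total number of points in $(0,\infty)$ is then at most $m-1$. Averaging the periodic function $\Theta^2$ gives, as $m\to\infty$,
$$M^{2p}\|I^p(W-\mu)\|^2\to\kappa_p\int W^2\lambda^{-2p}\varpi.$$
If $\lambda$ is proportional to $(W^2\varpi+\varepsilon)^{1/(2p+1)}$, the last integral tends to $\mathcal J(W)$ as $\varepsilon\to0$. Hence
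$$\limsup_{m\to\infty}m^p\Delta_m(\gamma)\le(1-C\vartheta^L)^{-p}\sqrt{\kappa_p\mathcal J(W)}+C\vartheta^L.$$
As $L\to\infty$, $W\to w_c$ pointwise, and $|W(y)|\le Cy^{-p}\log(2+y)$ uniformly in $L$. Dominated convergence gives $\mathcal J(W)\to\mathcal J(w_c)$, which completes the proof. ∎
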